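# Agnostic Online Learning of Littlestone Classes with Few ERM Calls and Square-Root Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online binary classification over $T$ rounds against an unknown class of Littlestone dimension $d$, which the learner can reach only through an empirical risk minimization (ERM) oracle. The known learners with regret $\widetilde O(\sqrt T)$ in this model make a number of oracle calls whose exponent in $T$ grows with the dimension. We give an algorithm, ShortList, whose regret against an oblivious adversary is $\widetilde O_d(\sqrt T)$ with $\widetilde O_d(\sqrt T)$ calls *in total*. With any budget of $Q$ calls, its regret is $\widetilde O_d(\sqrt T+T/Q)$. Here $\widetilde O_d$ hides a factor $(2+\log T)^{2^{O(d)}}$. This matches the lower bound $\Omega(\sqrt T+T/Q)$, and so determines the trade-off between regret and oracle calls for every fixed $d$, up to poly-logarithmic factors. The main tool is a random multi-scale prior under which exponential weights concentrates on a few experts that the oracle can list.

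## 1 Introduction

In online classification a learner sees an instance, predicts its label and then observes the true label. Its *regret* is its number of mistakes minus that of the best hypothesis in a class $\mathcal H$. Sublinear regret is possible exactly when $\mathcal H$ has finite Littlestone dimension $d$, and the optimal rate is $\Theta(\sqrt{dT})$ (Littlestone, 1988; Ben-David et al., 2009; Alon et al., 2021). The algorithms behind these results compute Littlestone dimensions of subclasses and aggregate about $T^d$ experts. In statistical learning, by contrast, one call to ERM is enough. We ask how many calls are needed online.

One approach is to *follow the perturbed leader* (Kalai and Vempala, 2005). It is oracle-efficient when the instances are known in advance (Kakade and Kalai, 2005), when a small known set of examples separates the hypotheses (Dudík et al., 2017), or when the adversary is smoothed (Block et al., 2022; Haghtalab et al., 2022). Without such assumptions an oracle does not give efficiency polynomial in the dimension (Hazan and Koren, 2016). That barrier says nothing about the exponent of $T$ when the dimension is fixed.

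A second approach assumes only that $d$ is finite. For realizable sequences, Assos et al. (2023) obtain $2^{O(d)}$ mistakes with an oracle, and Kozachinskiy and Steifer (2024) obtain $O(256^d)$. For arbitrary labels, Assos et al. obtain sublinear regret with polynomially many calls, but their exponent of $T$ tends to one as $d$ grows. Inserting a realizable learner into the reduction of Ben-David et al. (2009) restores the rate $\sqrt{T\log T}$, at the price of $T^{2^{O(d)}}$ calls. A factor exponential in $d$ in the regret is unavoidable (Attias et al., 2025).

The closest work is that of Attias et al. (2026). By discarding experts that no hypothesis realizes, they reduce the number of calls to $O(T^{d_{\rm VC}+1})$, where $d_{\rm VC}$ is the VC dimension. They also show that $Q$ queries force regret $\Omega(T/Q)$.

These results leave two questions open. Can regret of order $\sqrt T$ be reached with $T^{c}$ calls, where $c$ does not depend on the class? What is the best regret for a given number of calls? We answer both for every fixed $d$. One can take $c=1/2$, up to logarithmic factors, and the lower bound $T/Q$ has the right order.

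Our algorithm runs exponential weights over all label patterns that $\mathcal H$ realizes on the past. It describes each pattern by a short sequence of small sets of counterexamples, and penalizes the positions of this sequence by noise on geometrically decreasing scales. An anti-concentration bound shows that few partial descriptions are nearly optimal, however many patterns there are. The oracle can therefore find all the experts with non-negligible weight, one position at a time.

Our contributions are the following.

- We convert any realizable learner with mistake bound $M$ into an agnostic learner that makes at most $Q$ ERM calls and has regret $(2M\log T)^{O(M)}(\sqrt T+T/Q)$ (Theorem 3.1). This gives the optimal trade-off for Littlestone classes, up to logarithmic factors (Corollary 3.3).
- We give two variants (Theorem 3.4). One has regret $O_d(\sqrt{T\log T})$ with $O_d(T^2)$ calls. The other handles adaptive adversaries with $O_d(\log^2T)$ expected calls per round.

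## 2 Setting

We consider a nonempty class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and a horizon $T\ge2$. The Littlestone dimension of $\mathcal H$ is the best worst-case number of mistakes of a deterministic learner that knows $\mathcal H$, on sequences labeled by a member of $\mathcal H$. Such sequences are called *realizable*.

**Learning problem.** The adversary fixes $(x_1,y_1),\dots,(x_T,y_T)$ in advance, except in Theorem 3.4(ii). In round $t$ the learner sees $x_t$, predicts $\hat y_t$, possibly at random, and then sees $y_t$.

**Regret.** With $L_t(h)=\sum_{s\le t}\mathbf 1\{h(x_s)\ne y_s\}$, the regret is
$$\mathfrak R_T=\mathbb E\Big[\sum_{t=1}^T\mathbf 1\{\hat y_t\ne y_t\}-\min_{h\in\mathcal H}L_T(h)\Big].$$

**Oracle.** The learner does not know $\mathcal H$. It may submit a finite list of labeled examples with positive integer weights, and it receives a member of $\mathcal H$ of least weighted error. Ties are broken by an arbitrary rule that is a fixed function of the query. A returned hypothesis is a black box that can be evaluated at any instance, and evaluations are not counted as calls.

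**Base learner.** A *base learner with mistake bound* $M\ge1$ is a deterministic map $\mathcal A$ from finite realizable sequences to predictors $\mathcal X\to\{0,1\}$ that makes at most $M$ mistakes on every realizable sequence. It may use one oracle call at the start and one for each example it is fed. We use the following result.

**Theorem 2.1** (Kozachinskiy and Steifer, 2024). *There is a deterministic online learner that accesses $\mathcal H$ only by asking for a hypothesis consistent with the examples seen so far, and that makes $O(256^d)$ mistakes on every realizable sequence when $\mathcal H$ has Littlestone dimension at most $d$.*

One ERM call answers such a request. So there is a base learner with $M=O(256^d)$.

**Additional notation.** We write $[t]=\{1,\dots,t\}$ and $\Delta_t(h,f)=\{s\in[t]:h(x_s)\ne f(x_s)\}$. The letter $C$ denotes absolute constants, and
$$N=(T+1)^M,\qquad I=\lceil\log_2T\rceil,\qquad U=\lceil\log(8MT^2)\rceil .$$

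## 3 Algorithm

ShortList splits time into blocks of $b$ rounds. Before each block it uses the oracle to list a few predictors. During the block it runs exponential weights on this list and makes no calls.

**Selectors.** A selector maps each nonempty $\Delta\subseteq[T]$ to a nonempty subset $\operatorname{sel}(\Delta)$, which has an integer *height* $\operatorname{ht}$. We put $\operatorname{sel}(\emptyset)=\emptyset$ and $\operatorname{ht}(\emptyset)=0$. We use two selectors, each with a size parameter $K$ and a height parameter $G$.

- The *top selector* gives each round $s$ an independent level $\lambda_s\in\{0,\dots,I\}$ with $\mathbb P(\lambda_s\ge i)=2^{-i}$. It selects the elements of $\Delta$ of highest level. A selected set $D$ of level $i$ has $\operatorname{ht}(D)=Ki+|D|$. Here $K=\lceil\log_2(8(I+1)T^2N^2)\rceil$ and $G=K(I+1)$.
- The *first selector* is $\operatorname{sel}(\Delta)=\{\min\Delta\}$, with height $1$. Here $K=G=1$.

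**Codes.** The code of $h\in\mathcal H$ at time $t$ is a sequence $c_t(h)=(D_1,\dots,D_M)$. Start from the initial predictor $f_0$ of $\mathcal A$, and for $k=1,\dots,M$ set
$$D_k=\operatorname{sel}\big(\Delta_t(h,f_{k-1})\big).$$
If $D_k=\emptyset$, put $f_k=f_{k-1}$. Otherwise feed $(x_s,h(x_s))$ with $s=\min D_k$ to $\mathcal A$, and let $f_k$ be its new predictor.

The label fed is $1-f_{k-1}(x_s)$. Hence $f_k$ depends on $h$ only through the prefix $v=(D_1,\dots,D_k)$, and we write $f_v$ for it. At a given time $t$, let $\mathcal V_k$ be the set of prefixes of length $k$ of all codes. Let $\mathcal H_v$ be the set of hypotheses whose code starts with $v$.

**Random penalties.** For an integer $\kappa\ge1$, define
$$\gamma=b\lceil1+\log(NT)\rceil,\qquad \rho_k=(1+2\kappa G)^{M-k}\gamma,\qquad \alpha_k=2\kappa\rho_k,\qquad \theta_k=\frac{\kappa\rho_k}{KU}.$$
Thus $\rho_M=\gamma$ and $\rho_{k-1}=\rho_k+G\alpha_k$. For $k\in[M]$ and $s\in[T]$, let $\xi_{k,s}$ be the integer part of an exponential variable with mean $\theta_k$. These variables are independent of each other and of the levels. The penalty and the score of $v=(D_1,\dots,D_k)\in\mathcal V_k$ are
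$$\pi(v)=\sum_{j\le k}\pi_j(D_j),\qquad \pi_j(D)=\alpha_j\operatorname{ht}(D)-\sum_{s\in D}\xi_{j,s},\qquad F_t(v)=\min_{h\in\mathcal H_v}L_t(h)+\pi(v).$$

**Short lists.** Put
$$m_k=\min_{v\in\mathcal V_k}F_t(v),\qquad \Lambda_k=\{v\in\mathcal V_k:F_t(v)\le m_k+\rho_k\}.$$
Appendix D gives a search that computes $\Lambda_1,\dots,\Lambda_M$ in turn. If the search produces an empty list, which happens only on an unlikely event, we predict $0$ throughout the block.

> **Algorithm 1** One run of ShortList
>
> **Input:** selector, block length $b$, parameter $\kappa$.
>
> 1. Draw the levels $\lambda_s$ and the noise $\xi_{k,s}$.
> 2. For $t=0,b,2b,\dots$ with $t<T$:
>    - Compute $\Lambda_M$, together with $F_t(v)$ and $f_v$ for $v\in\Lambda_M$.
>    - For $s=t+1,\dots,\min(t+b,T)$, predict $f_v(x_s)$, where $v\in\Lambda_M$ is drawn with probability proportional to
>    $$\exp\Big(-\frac1b\Big[F_t(v)+\sum_{t<r<s}\mathbf 1\{f_v(x_r)\ne y_r\}\Big]\Big).$$

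**Budget.** A run that is about to exceed $q$ calls is aborted. A new run then starts on the remaining rounds, with fresh randomness and no memory of earlier examples. After $I$ aborted runs the learner predicts $0$. So it never makes more than $Iq$ calls.

### 3.1 Analysis

Our main result uses the top selector. Section 3.2 outlines the argument, and Appendix B contains the proof and the choice of parameters.

**Theorem 3.1.** *Given a base learner with mistake bound $M$ and an integer $Q\ge1$, ShortList can be tuned to make at most $Q$ oracle calls and to satisfy*
$$\mathfrak R_T\le(CM\log T)^{6M+5}\Big(\sqrt T+\frac TQ\Big).$$

A lower bound of order $T/Q$ is due to Attias et al. (2026). Appendix E proves a version for our model, in which returned hypotheses are evaluated for free.

**Proposition 3.2.** *For every learner on $\mathcal X=[0,1]$ that makes at most $Q\ge1$ calls, there are a class of Littlestone dimension at most one, an oracle and a sequence for which $\mathfrak R_T\ge\frac14\lfloor T/(2Q)\rfloor$.*

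The class of the two constant functions forces regret $\Omega(\sqrt T)$ for any budget (Cesa-Bianchi and Lugosi, 2006). Together with Theorem 2.1, these bounds give the trade-off.

**Corollary 3.3.** *For $d\ge1$, the minimax regret with $Q$ calls over classes of Littlestone dimension at most $d$ is*
$$\Omega\big(\sqrt T+T/Q\big)\qquad\text{and at most}\qquad(2+\log T)^{2^{O(d)}}\big(\sqrt T+T/Q\big).$$

With more calls, the power of the logarithm no longer depends on the class, or the adversary may be adaptive.

**Theorem 3.4.** *Suppose that a base learner with mistake bound $M$ is given.*

*(i) ShortList with the first selector can be tuned to make $O(M^2T^2)$ calls and to satisfy $\mathfrak R_T\le C^M\sqrt{T\log T}$.*

*(ii) There is a learner that makes $O(M^4\log^2T)$ calls per round in expectation and satisfies $\mathfrak R_T\le(CM\log T)^{6M+1}\sqrt T$, even if $(x_t,y_t)$ depends on $\hat y_1,\dots,\hat y_{t-1}$.*

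**Computational complexity.** Every query uses only instances already seen. The regret bound is vacuous when $\rho_0>T$. Otherwise all weights are polynomial in $T$ with high probability, so an unweighted oracle with repeated examples is enough. Apart from the oracle and the base learner, the running time is polynomial in $M$ and $T$.

**Comparison with expert reductions.** Ben-David et al. (2009) keep one expert for each set of at most $M$ mistake times, and Attias et al. (2026) keep the realizable ones. ShortList keeps $O(M^2\log T)$ experts per block on average. It can do so because it uses the oracle to optimize, whereas Attias et al. only test consistency. Their regret has a better dependence on $d$ than ours.

**Comparison with perturbed leaders.** There, noise makes the leader stable and must be implemented by examples chosen in advance. Here stability comes from exponential weights, and the noise serves only to make the weights sparse. The full penalty is not a linear function of the labels of $h$. Its $k$-th term becomes linear once the first $k-1$ sets and a level are fixed.

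### 3.2 Proof sketch

**Step 1. Anti-concentration.** The following counting form of the isolation lemma (Mulmuley et al., 1987) is proved by the shift argument of Kalai and Vempala (2005). Its bound depends neither on the number of sets nor on the size of the ground set.

**Lemma 3.5.** *Let $\mathcal S$ be a nonempty family of subsets of a finite set, each of size at most $n$, and let $a:\mathcal S\to\mathbb R$. Let $\xi_e$ be the integer parts of independent exponential variables with means $\theta_e$, and put $V(S)=a(S)-\sum_{e\in S}\xi_e$. For every integer $\sigma\ge1$,*
$$\mathbb E\,\big|\{S\in\mathcal S:V(S)<\min V+\sigma\}\big|\le(n+1)\exp\Big(\sigma\max_{S\in\mathcal S}\sum_{e\in S}\frac1{\theta_e}\Big).$$

Positions after $k$ add at most $\rho_k$ to a score, so the search must keep all prefixes within $\rho_k$ of the best. For $\kappa$ large enough, the noise on the first $k$ positions is much larger than $\rho_k$. The lemma then shows that few prefixes are kept.

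**Step 2. Listing.** Trying every extension of a prefix would cost at least $T$ calls. The top selector avoids this. With high probability every selected set has at most $K=O(M\log T)$ elements, by geometric subsampling in the style of Flajolet and Martin (1985). A bonus for each new disagreement therefore distorts scores only slightly, and it lets one call find a new nearly optimal extension or rule one out. Branching as in Lawler (1972) then lists $\Lambda_k$ with $O(K)$ calls per nearly optimal prefix.

**Step 3. Regret bound.** If the code of $h$ does not change during a block, its predictor agrees with $h$ on that block. If the code changes, the first altered set gains height, and the penalty grows by at least $\gamma$. So changed codes and unlisted codes both have negligible weight, and the usual potential argument carries over from block to block. The regret of a run is at most $\rho_0+T/(8b)$, where $\rho_0/b$ is poly-logarithmic in $T$. The run performs $\lceil T/b\rceil$ searches.

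## 4 Conclusion

For every fixed Littlestone dimension, $Q$ ERM calls give regret $\sqrt T+T/Q$ up to poly-logarithmic factors, and no learner does better. We have not determined the dependence on $d$. Our upper bound is doubly exponential in $d$, while the known lower bound is singly exponential. Our learner is also improper. We do not know whether $\widetilde O_d(\sqrt T)$ calls in total suffice for a proper learner or against an adaptive adversary.

# Appendix

## A Notation

| Notation | Meaning |
|---|---|
| $M$ | mistake bound of the base learner, and length of a code |
| $N$ | bound on the number of codes at any time |
| $K,\ G$ | bounds on the size and the height of a selected set |
| $b$ | block length and inverse learning rate |
| $\gamma$ | least increase of the penalty when a code changes |
| $\rho_k$ | tolerance of the list $\Lambda_k$ |
| $\alpha_k,\ \theta_k$ | price of one unit of height, and noise scale, at position $k$ |

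Appendices B.1–B.3, C and D concern one run that is never aborted, on a fixed sequence of length at most $T$.

## B Proof of the regret bounds

### B.1 Favorable event

Let $\mathcal F$ be the set of predictors that $\mathcal A$ reaches on realizable sequences, with instances among $x_1,\dots,x_T$, on which it errs at every step. Such a sequence has length at most $M$, and its instances determine its labels. Hence $|\mathcal F|\le N$. The set $\mathcal F$ is not random, and it contains every $f_v$.

The next lemma is the classical passage from mistake bounds to sample compression (Floyd and Warmuth, 1995).

**Lemma B.1.** *If $v=c_t(h)$, then $f_v$ agrees with $h$ on $x_1,\dots,x_t$. At any time there are at most $N$ label patterns of $\mathcal H$ and at most $N$ codes.*

*Proof.* If some $D_k$ is empty, then $f_v=f_{k-1}$ agrees with $h$ on these instances. Otherwise $\mathcal A$ has made $M$ mistakes on a sequence labeled by $h$, and a remaining disagreement would give one more. So every pattern is the restriction of a member of $\mathcal F$. Finally, the code is a function of the pattern. ∎

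Define
$$\mathcal E_{\rm sel}=\{|\operatorname{sel}(\Delta_t(h,f))|\le K\ \ \forall t,\ h\in\mathcal H,\ f\in\mathcal F\},\qquad \mathcal E=\mathcal E_{\rm sel}\cap\{\xi_{k,s}\le U\theta_k\ \ \forall k,s\}.$$

**Lemma B.2.** $\mathbb P(\mathcal E^c)\le1/(4T)$.

*Proof.* The condition on the noise fails with probability at most $MTe^{-U}\le1/(8T)$. For the first selector, $\mathcal E_{\rm sel}$ always holds.

For the top selector, fix $\Delta\subseteq[T]$. We bound the probability that $\operatorname{sel}(\Delta)$ has level $i$ and more than $K$ elements.

- If $i<I$, condition on the set of elements of $\Delta$ of level at least $i$. Each of them has level exactly $i$ with probability $1/2$, independently. The probability is therefore at most $2^{-K}$.
- If $i=I$, the probability is at most $\binom T{K+1}2^{-I(K+1)}\le1/(K+1)!\le2^{-K}$.

By Lemma B.1, the sets $\Delta_t(h,f)$ with $t\ge1$ form a non-random family of size at most $TN^2$. Hence $\mathbb P(\mathcal E_{\rm sel}^c)\le TN^2(I+1)2^{-K}\le1/(8T)$. ∎

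### B.2 Monotonicity of the penalty

**Lemma B.3.** *On $\mathcal E$, the following statements hold.*

*(a) If $D$ is the $k$-th set of a code, then $\alpha_k(\operatorname{ht}(D)-\frac12)\le\pi_k(D)\le\alpha_k\operatorname{ht}(D)$ and $0\le\pi_k(D)\le\rho_{k-1}-\rho_k$.*

*(b) If $t<t'$ and $c_{t'}(h)\ne c_t(h)$, then $\pi(c_{t'}(h))\ge\pi(c_t(h))+\gamma$.*

*Proof.* (a) We have $0\le\sum_{s\in D}\xi_{k,s}\le KU\theta_k=\alpha_k/2$, which gives the first pair of inequalities. The second pair follows because $\pi_k(\emptyset)=0$, a nonempty $D$ has $1\le\operatorname{ht}(D)\le G$, and $G\alpha_k=\rho_{k-1}-\rho_k$.

(b) Let $k$ be the first position at which the codes differ, with sets $D$ at time $t$ and $D'$ at time $t'$. The predictor $f_{k-1}$ is the same for both codes. So $D'=\operatorname{sel}(\Delta)$ and $D=\operatorname{sel}(\Delta\cap[t])$, where $\Delta=\Delta_{t'}(h,f_{k-1})$.

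We claim that $\operatorname{ht}(D')\ge\operatorname{ht}(D)+1$. This is clear if $D=\emptyset$, which is the only possible case for the first selector. For the top selector with $D\ne\emptyset$, either $D'$ has the same level as $D$ and strictly contains it, or $D'$ has a higher level. In the second case the claim follows from $|D|\le K$.

By (a), the $k$-th term of the penalty grows by at least $\alpha_k/2\ge\rho_k$. The later terms are nonnegative at time $t'$, and they sum to at most $\rho_k-\gamma$ at time $t$. ∎

### B.3 Regret of one run

Let $p_s$ be the probability of a mistake in round $s$, given the levels and the noise. By Proposition D.2, the search is correct on $\mathcal E$.

**Proposition B.4.** *On $\mathcal E$, at the end $\tau$ of every block,*
$$\sum_{s\le\tau}p_s-\min_{h\in\mathcal H}L_\tau(h)\le R,\qquad\text{where } R=\rho_0+\frac T{8b}.$$

*Proof.* Let $W_t=\sum_ve^{-F_t(v)/b}$, where the sum runs over all codes at time $t$. At time $0$ the only code consists of empty sets, so $W_0=1$.

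Consider a block $(t,t']$, and let $\Lambda_M$ and $m_M$ refer to time $t$. Let $\ell(v)\le b$ be the number of mistakes of $f_v$ in the block, and put
$$W'=\sum_{v\in\Lambda_M}e^{-(F_t(v)+\ell(v))/b}.$$
The list contains a code of score $m_M$, so $W'\ge e^{-(m_M+b)/b}$. The initial weights of the list sum to at most $W_t$. Hoeffding's lemma, applied in each round of the block, gives
$$\log W'\le\log W_t-\frac1b\sum_{t<s\le t'}p_s+\frac{t'-t}{8b^2}.\tag{1}$$

We now compare $W_{t'}$ with $W'$. By Lemma B.1, hypotheses with the same code have the same loss. So every code $v'=c_{t'}(h)$ has $F_{t'}(v')=L_{t'}(h)+\pi(v')$, and likewise at time $t$. There are two cases.

- If $c_t(h)=v'$, then $f_{v'}$ agrees with $h$ up to time $t'$, so $F_{t'}(v')=F_t(v')+\ell(v')$. If $v'\in\Lambda_M$, its weight is a term of $W'$. If not, $F_{t'}(v')\ge m_M+\gamma$.
- If $c_t(h)\ne v'$, Lemma B.3(b) gives $F_{t'}(v')\ge F_t(c_t(h))+\gamma\ge m_M+\gamma$.

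There are at most $N$ codes, so the choice of $\gamma$ yields
$$W_{t'}\le W'+Ne^{-(m_M+\gamma)/b}\le(1+1/T)\,W'.\tag{2}$$
Combining (1) and (2) over at most $T$ blocks, we get
$$\sum_{s\le\tau}p_s\le-b\log W_\tau+\frac T{8b}+b.$$
By Lemma B.3(a), every code has penalty at most $\rho_0-\gamma$. Hence $-b\log W_\tau\le\min_hL_\tau(h)+\rho_0-\gamma$. Since $b\le\gamma$, the result follows. ∎

### B.4 Proofs of Theorems 3.1 and 3.4

Let $q_0$ be the bound of Proposition D.2 on the expected cost of one search. Give each run the budget $q=4q_0\lceil T/b\rceil$.

**Lemma B.5.** *ShortList makes at most $4Iq_0\lceil T/b\rceil$ calls, and $\mathfrak R_T\le2R+2$.*

*Proof.* The first claim holds by construction. Condition on the earlier runs, which fixes the sequence that a new run faces. By Lemma B.2 and Markov's inequality, this run is aborted with probability at most $1/(4T)+1/4\le1/2$. So the expected number of runs is at most $2$, and all $I$ runs are aborted with probability at most $1/T$.

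A run can be aborted only between blocks. By Proposition B.4, its expected regret against the best hypothesis on its own rounds is at most $R+T\,\mathbb P(\mathcal E^c)\le R+1/4$. The least losses on disjoint intervals sum to at most $\min_hL_T(h)$. Hence $\mathfrak R_T\le2(R+1/4)+1$. ∎

*Proof of Theorem 3.1.* Use the top selector with $\kappa=3K^3U$. Each of $K$, $U$ and $I+1$ is $O(M\log T)$. Therefore
$$q_0=O(M^4\log^2T),\qquad \rho_0\le(CM\log T)^{6M+1}\,b .$$
Put $c=4Iq_0=O(M^4\log^3T)$. If $Q<c$, predict $0$ in every round. The regret is then at most $T\le cT/Q$.

Otherwise let $n=\min\{\lfloor Q/c\rfloor,\lceil\sqrt T\rceil\}$ and $b=\lceil T/n\rceil$. There are at most $n$ blocks, so at most $cn\le Q$ calls are made. Moreover,
$$b\le\frac{2T}n\le2\sqrt T+\frac{4cT}Q,\qquad \frac Tb\le n\le2\sqrt T.$$
Lemma B.5 gives the stated bound. ∎

*Proof of Theorem 3.4(i).* We may assume $M\le T$, since otherwise predicting $0$ meets the bound. Then $U\le8\log T$. Use the first selector with $\kappa=96$ and $b=\lceil\sqrt{T/\log T}\rceil$.

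Now $e^{3U/\kappa}\le T^{1/4}$, so $q_0=O(M^2T^{5/4})$. The number of calls is $O(M^2T^{7/4}\log^{3/2}T)=O(M^2T^2)$. Also $\rho_0=193^M\gamma$ with $\gamma=O(M\sqrt{T\log T})$, and $T/b\le\sqrt{T\log T}$. Lemma B.5 concludes. ∎

*Proof of Theorem 3.4(ii).* We use the standard device of resampling in every round (Cesa-Bianchi and Lugosi, 2006, Chapter 4). Take the top selector, $\kappa=3K^3U$ and $b=\lceil\sqrt T\rceil$. In each round, draw fresh levels and noise, repeat the search for the current block, and predict as Algorithm 1 would. If the search is about to exceed $4Tq_0$ calls, stop it and predict $0$. Given the history, the expected number of calls is at most $q_0+4Tq_0\,\mathbb P(\mathcal E^c)\le2q_0$.

The conditional probability $\bar p_s$ of a mistake in round $s$ is now a deterministic function of the first $s$ examples. Fix a sequence. To bound $\sum_s\bar p_s$, we may use the same levels and noise in all rounds, by linearity of expectation. The event $\mathcal E^c$ contributes at most $1/4$ to this sum. In each round, the probability that $\mathcal E$ holds and the search is stopped is at most $1/(4T)$. Proposition B.4 therefore gives
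$$\sum_{s\le T}\bar p_s\le\min_{h\in\mathcal H}L_T(h)+R+\tfrac12 .$$
This holds for every sequence, and so for the one that the adaptive adversary produces. Taking expectations finishes the proof. ∎

## C Anti-concentration

*Proof of Lemma 3.5.* For integers $j\ge0$ we have $\mathbb P(\xi_e=j)=(1-e^{-1/\theta_e})e^{-j/\theta_e}$. Let $A_S$ be the event that $V(S)<\min V+\sigma$. Let $B_S$ be the event that $S$ is the unique minimizer of $V$ among the members of $\mathcal S$ of size $|S|$.

Consider the injective map that adds $\sigma$ to $\xi_e$ for every $e\in S$. It multiplies the probability of each outcome by $\exp(-\sigma\sum_{e\in S}1/\theta_e)$. It lowers $V(S)$ by $\sigma|S|$. For any other set $S'$ of the same size, it lowers $V(S')$ by $\sigma|S\cap S'|\le\sigma(|S|-1)$. So it maps $A_S$ into $B_S$, and
$$\mathbb P(A_S)\le\exp\Big(\sigma\sum_{e\in S}\frac1{\theta_e}\Big)\,\mathbb P(B_S).$$
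For each of the $n+1$ possible sizes, the events $B_S$ are disjoint. Summing over $S$ proves the lemma. ∎

For a fixed time $t$, define
$$n_k=\big|\{v\in\mathcal V_k:F_t(v)<m_k+K(\rho_k+1)\}\big|.$$
Then $n_0=1$ and $|\Lambda_k|\le n_k$.

**Corollary C.1.** $\mathbb E[n_k\mathbf 1_{\mathcal E}]\le(MK+1)\exp(3K^3U/\kappa)$.

*Proof.* Condition on levels for which $\mathcal E_{\rm sel}$ holds. The sets $\mathcal V_k$ and $\mathcal H_v$ are then fixed, and the law of the noise is unchanged. Identify $v=(D_1,\dots,D_k)$ with the set $S=\{(j,s):j\le k,\ s\in D_j\}$, which has at most $MK$ elements. Then $F_t(v)=a(S)-\sum_{(j,s)\in S}\xi_{j,s}$, where $a$ does not depend on the noise. Since $\rho_{j-1}\ge3\rho_j$,
$$\sum_{(j,s)\in S}\frac1{\theta_j}\le\frac{K^2U}\kappa\sum_{j\le k}\frac1{\rho_j}\le\frac{3K^2U}{2\kappa\rho_k}.$$
Apply Lemma 3.5 with $\sigma=K(\rho_k+1)\le2K\rho_k$, and use $\mathcal E\subseteq\mathcal E_{\rm sel}$. ∎

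## D Computing the short lists

Fix a time $t$. A *label constraint* prescribes the value of $h(x_s)$ for one $s\le t$.

**Lemma D.1.** *Given integers $w_1,\dots,w_t$ and a list of label constraints, one oracle call either shows that no $h\in\mathcal H$ satisfies the constraints, or returns a minimizer of $\sum_sw_sh(x_s)$ among those that do.*

*Proof.* Submit $(x_s,0)$ with weight $w_s$ when $w_s>0$, and $(x_s,1)$ with weight $-w_s$ when $w_s<0$. Up to a constant, the weighted error is the objective. Add each constraint as an example of weight $1+\sum_s|w_s|$. A hypothesis that satisfies all constraints is then strictly better than any that does not. Evaluating the answer tells which case holds. ∎

The condition $\operatorname{sel}(\Delta_t(h,f))=D$ is a list of label constraints:

- If $D=\emptyset$, it says that $h$ agrees with $f$ on all of $[t]$.
- For the first selector and $D=\{s\}$, it says that $h$ agrees with $f$ before $s$ and disagrees at $s$.
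- For the top selector and $D$ of level $i$, it says that $h$ disagrees with $f$ on $D$ and agrees on all other rounds of $[t]$ of level at least $i$.

So $\mathcal H_v$ is defined by label constraints. Given $v$ and the predictors along it, one call decides whether $(v,D)$ is a prefix of a code and, if it is, computes $F_t((v,D))$. We call this *evaluating* $(v,D)$.

**Proposition D.2.** *There is a search that, on $\mathcal E$, returns $\Lambda_M$ with its scores and predictors. Its number of calls $Z$ satisfies*
$$\mathbb E[Z\mathbf 1_{\mathcal E}]\le q_0,\qquad q_0=\big\lceil c_0(M+1)(MK+1)\exp(3K^3U/\kappa)\big\rceil,$$
*where $c_0=8K$ for the top selector and $c_0=T+2$ for the first selector.*

*Proof.* We work on $\mathcal E$. By Corollary C.1, it suffices to give a correct search with $Z\le c_0\sum_{k=0}^Mn_k$. The list $\Lambda_0$ consists of the empty prefix, and its predictor costs at most one call. We show how to pass from $\Lambda_{k-1}$ to $\Lambda_k$.

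**Parents are listed.** Take a hypothesis that attains $m_{k-1}$ and consider its prefix of length $k$. Lemma B.3(a) gives $m_k+\rho_k\le m_{k-1}+\rho_{k-1}$. The same lemma gives $F_t(v)\le F_t((v,D))$ for every prefix $(v,D)$. Hence $(v,D)\in\Lambda_k$ implies $v\in\Lambda_{k-1}$. Once $\Lambda_k$ is known, each of its predictors costs at most one call by $\mathcal A$, which resumes from the state of the parent.

**First selector.** Evaluate $(v,D)$ for every $v\in\Lambda_{k-1}$ and every $D\in\{\emptyset,\{1\},\dots,\{t\}\}$. This determines $m_k$ and $\Lambda_k$. The step costs at most $(T+1)n_{k-1}+n_k$ calls, and summing over $k$ gives the claim.

**Top selector: the minimum.** For $v\in\Lambda_{k-1}$ and $i\in\{0,\dots,I\}$, let $\mathcal H_{v,i}$ be the set of $h\in\mathcal H_v$ that agree with $f_v$ on all rounds of $[t]$ of level above $i$. For such $h$, let $D(h)$ be the set of elements of $\Delta_t(h,f_v)$ of level $i$, and put
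$$J_{v,i}(h)=L_t(h)+\pi(v)+\alpha_kKi+\sum_{s\in D(h)}(\alpha_k-\xi_{k,s}).$$
This is an affine function of the labels $h(x_s)$ with integer coefficients, so Lemma D.1 applies to it.

Let $u$ be the prefix of length $k$ of the code of $h$. If $D(h)\ne\emptyset$, then $u=(v,D(h))$ and $J_{v,i}(h)=L_t(h)+\pi(u)$. If $D(h)=\emptyset$, then the last set of $u$ is empty or has level below $i$. Its height is at most $Ki$, so $J_{v,i}(h)\ge L_t(h)+\pi(u)$. In both cases,
$$J_{v,i}(h)\ge F_t(u)\ge m_k.\tag{3}$$

Conversely, let $(v,D)\in\Lambda_k$, and let $i$ be the level of $D$, or $0$ if $D$ is empty. A hypothesis $h_D$ that attains $F_t((v,D))$ lies in $\mathcal H_{v,i}$ and satisfies
$$D(h_D)=D,\qquad J_{v,i}(h_D)=F_t((v,D)).\tag{4}$$
So $m_k$ is the least of the minima of the functions $J_{v,i}$. We find it with $(I+1)|\Lambda_{k-1}|$ calls.

**Top selector: the list.** For each pair $(v,i)$ we explore a binary tree. A node is a pair $(P,O)$ of disjoint sets of rounds of level $i$, and the root is $(\emptyset,\emptyset)$. A set $D$ *fits* the node if $P\subseteq D$ and $D\cap O=\emptyset$. At each node we make two calls.

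1. Evaluate $(v,P)$, and add it to the list if it is a prefix with score at most $m_k+\rho_k$.
2. Minimize $J_{v,i}(h)-(\rho_k+1)\,|D(h)\setminus P|$ over the $h\in\mathcal H_{v,i}$ for which $D(h)$ fits the node.

If the second problem is infeasible, or its minimum is at least $m_k$, the node is a leaf. Otherwise let $h$ be the minimizer, and call $D(h)$ the *witness* of the node. By (3), $D(h)\setminus P$ is nonempty. Choose $s$ in it, and create the children $(P\cup\{s\},O)$ and $(P,O\cup\{s\})$.

The tree is finite, because $P\cup O$ grows along every path. A set that fits an internal node fits exactly one of its children. So the nodes that a given set fits form a path from the root to a leaf.

**Correctness.** Only members of $\Lambda_k$ are added. Let $(v,D)\in\Lambda_k$, take $i$ and $h_D$ as in (4), and follow the path of $D$. At a node with $P\ne D$, the hypothesis $h_D$ is feasible, and its objective is at most $m_k+\rho_k-(\rho_k+1)<m_k$. Such a node is not a leaf. Hence the path reaches a node with $P=D$, where $(v,D)$ is added.

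**Number of calls.** Let $D=D(h)$ be a witness. It is nonempty, so it is the $k$-th set of the code of $h$, and $|D|\le K$. By (3),
$$F_t((v,D))\le J_{v,i}(h)<m_k+K(\rho_k+1).$$
So $(v,D)$ is one of the $n_k$ prefixes counted in Appendix C. It also determines the pair $(v,i)$.

All nodes with witness $D$ lie on the path of $D$. At each of them the chosen $s$ belongs to $D$, so the path moves to the child in which $P\subseteq D$ gains an element. Hence $D$ is the witness of at most $K$ nodes. All the trees together have at most $Kn_k$ internal nodes, and therefore at most $(I+1)|\Lambda_{k-1}|+2Kn_k$ nodes.

Counting the computation of $m_k$ and of the new predictors, the step costs at most
$$3(I+1)n_{k-1}+(4K+1)n_k\le3Kn_{k-1}+5Kn_k$$
calls, since $I+1\le K$. Summing over $k$ and adding the initial call gives $Z\le8K\sum_{k=0}^Mn_k$. ∎

## E Proof of the lower bound

*Proof of Proposition 3.2.* Let $b=\lfloor T/(2Q)\rfloor$. We may assume $b\ge1$. Split the first $2Qb$ rounds into consecutive blocks $B_1,\dots,B_{2Q}$ of length $b$.

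Draw the $x_t$ uniformly from $[0,1]$, and draw fair bits $u_t$ and $y'_t$, all independently. Let $h_0\equiv0$, and let $h_j$ be the indicator of $\{x_t:t\in B_j,\ u_t=1\}$. Almost surely these sets are disjoint, so $\mathcal H=\{h_0,\dots,h_{2Q}\}$ has Littlestone dimension at most one. The oracle returns the minimizer of smallest index. Under $\mathbb P_0$ the labels are $y_t=y'_t$. Under $\mathbb P_j$ they are $y_t=u_t$ on $B_j$ and $y_t=y'_t$ elsewhere.

Suppose that the oracle and the black boxes treated every instance not yet revealed as having value $0$. In that game $x_t$ is independent of the past, so almost surely the learner does not query or evaluate it before round $t$. The two games therefore coincide almost surely. In particular, $h_j$ is not returned before $B_j$ starts, and answers given before then do not depend on $(u_t)_{t\in B_j}$.

Let $A_j$ be the event that the learner makes a call after seeing the first instance of $B_j$ and before its last prediction in $B_j$. Until that call, or that prediction, its view is a function of its own coins, the revealed instances and labels, and the bits $u_t$ of earlier blocks. These have the same joint law under $\mathbb P_0$ and $\mathbb P_j$. Hence $\mathbb P_j(A_j)=\mathbb P_0(A_j)$. Since $\sum_j\mathbb P_0(A_j)\le Q$, some $j$ has $\mathbb P_j(A_j)\le1/2$.

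Work under this $\mathbb P_j$. In each round outside $B_j$, both the learner and $h_j$ err with probability $1/2$. In a round of $B_j$, the hypothesis $h_j$ is correct. If the learner has not yet made a call in the block, the label is a fair bit independent of its view. So it errs with probability at least $\frac12(1-\mathbb P_j(A_j))\ge\frac14$. The expected regret is at least $b/4$, and some realization of the class and the sequence attains this value. ∎
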